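# Meta-Learning without Depth: One Hidden Layer and Six Gradient Steps Can Approximate Any Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Finn and Levine showed that gradient descent from a suitable initialization can approximate any learning algorithm. Their network has an extra trainable input, and its depth grows without bound as the error shrinks. We ask whether either feature is needed when the learner takes a few gradient steps, and find that neither is. An ordinary ReLU network with one hidden layer, trained on the squared loss for six steps, uniformly approximates any continuous, permutation-invariant learning algorithm on separated inputs in the unit cube. The number six does not depend on the dimension, the number of examples, the accuracy or the algorithm. The result uses one scalar learning rate per step. With a single constant learning rate, it holds up to a fixed positive factor on the output, which leaves classification decisions unchanged. One hidden layer is optimal, and at this depth one step is not enough.

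## 1 Introduction

Model-agnostic meta-learning (MAML) learns an initialization and leaves adaptation to gradient descent (Finn et al., 2017a). Finn & Levine (2018) showed that this restriction need not cost expressive power: one gradient step on a suitable ReLU network can approximate any continuous, permutation-invariant function of the training set and test input. Their construction spends a layer on every pair of cells in a discretization of the input space, so resolution $h$ in dimension $d$ takes on the order of $h^{-2d}$ layers. It also uses a *bias transformation*, a trainable variable appended to the input (Finn et al., 2017b). Their experiments suggest that depth matters for gradient-based meta-learning, as do those of Arnold et al. (2021), who argue that the upper layers act as an optimizer for the lower ones.

Later universality theorems also place the computation in the architecture. Abbe & Sandon (2020) and Abbe et al. (2021) simulate efficient learning algorithms by gradient descent on networks that contain a circuit for the algorithm. Welper (2020) traces a Turing machine, using an extended network with product and stop-gradient operations and one gradient step per machine step. These works obtain efficiency guarantees that we do not pursue. None of them covers the unmodified network with one hidden layer.

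That network appears to have nowhere to compute. Its units interact only through the $K$ training residuals. No layer lies above them to process what they have stored, and no layer or trainable input lies below them to act as shared memory. This leads to our question: *which learning algorithms can a few gradient steps on one hidden layer express?*

We show that six steps express all of them. The computation takes place in the oscillation of the residuals. The first step records the dataset in the pattern of units that die. The next three steps turn this record into the order of magnitude of the residuals. The last two use that magnitude as an address to select the desired predictor. All weights and biases are trained, and we analyze the exact iterates.

## 2 Preliminaries

### 2.1 Universal Function Approximation

Let $X=[0,1]^d$ and $\sigma(z)=\max(z,0)$, and let $\|\cdot\|$ be the supremum norm on $X$. We use the following form of the universal approximation theorem (Leshno et al., 1993): finite sums $\sum_i\theta_i\sigma(\ell_i)$, with $\theta_i\in\mathbb R$ and $\ell_i$ affine, are dense in $C(X)$.

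### 2.2 Gradient Descent on One Hidden Layer

The learner is
$$f(x)=c+\sum_i a_i\,\sigma(w_i(x)),$$
where each $w_i$ is an affine function parameterized by its weights and bias. Given a dataset $D=((x_k,y_k))_{k=1}^K$, we run gradient descent on $\frac1{2K}\sum_k(y_k-f(x_k))^2$, with the usual convention $\sigma'(0)=0$. Step $t$ has learning rate $\alpha_t$ and produces the network $f_t$.

Define
$$\rho^t_k=\frac{\alpha_t}{K}\big(y_k-f_{t-1}(x_k)\big),\qquad \kappa_k(x)=1+x_k\cdot x.$$
Note that $1\le\kappa_k\le d+1$ on $X$. Step $t$ makes the simultaneous updates
$$c\leftarrow c+\sum_k\rho^t_k,\qquad a_i\leftarrow a_i+\sum_k\rho_k^t\,\sigma(w_i(x_k)),\qquad w_i\leftarrow w_i+a_i\sum_{k:\,w_i(x_k)>0}\rho^t_k\,\kappa_k. \tag{1}$$

## 3 Universality without Depth

For $\delta>0$, let $\mathcal D_\delta$ be the set of datasets with $K$ examples, labels in $[-1,1]$, and inputs in $X$ at pairwise distance at least $\delta$. Finn and Levine also require distinct inputs for real-valued labels, and every compact family of datasets with distinct inputs is separated by some $\delta$. A *learning algorithm* is a continuous function $F:\mathcal D_\delta\times X\to\mathbb R$ that is invariant to reordering the examples.

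**Theorem 1.** *Fix $d,K\ge1$, $\delta,\varepsilon>0$, $T\ge6$ and a learning algorithm $F$. Consider either of the following choices of learning rates and output scale.*

*(a) $(\alpha_1,\dots,\alpha_4)=K(\lambda^{-22},\lambda^{-15},\lambda^{-9},\lambda^{-5})$, $\alpha_t=K\lambda^{-3}$ for $t\ge5$, and $\Lambda=1$.*

*(b) $\alpha_t=K\lambda^{-22}$ for all $t$, and $\Lambda=\lambda^{19}$.*

*For every sufficiently large $\lambda$, there is an initial network with one hidden layer such that*
$$\big|f_t(x^\star)/\Lambda-F(D,x^\star)\big|\le\varepsilon\qquad\text{for all }D\in\mathcal D_\delta,\ x^\star\in X,\ 6\le t\le T.$$

Part (a) gives universality with per-step learning rates, as used in variants of MAML (Antoniou et al., 2019). Part (b) applies to every sufficiently small constant learning rate, and gives universality for classification (Section 5).

## 4 Universality of the Six-Step Learner

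We prove both parts with one construction. It shares the overall plan of Finn and Levine, which is to discretize the dataset and then look up the answer. Here the training dynamics must carry out both operations. We obtain error $7\varepsilon$, which suffices because $\varepsilon$ is arbitrary.

### 4.1 Units and Scales

We describe a unit by a triple $(s,m,u)$: a sign, a *mass* $m>0$, and an affine function. Its initial parameters are $a=s\sqrt m$ and $w=\sqrt m\,u$. After $t$ steps, write $a=s\sqrt m\,b_t$ and $w=\sqrt m\,u_t$. The unit then contributes $s\,m\,b_t\,\sigma(u_t)$ to $f_t$. We have $b_0=1$, and (1) becomes
$$b_t=b_{t-1}+s\sum_k\rho^t_k\,\sigma(u_{t-1}(x_k)),\qquad u_t=u_{t-1}+s\,b_{t-1}\sum_{k:\,u_{t-1}(x_k)>0}\rho_k^t\,\kappa_k. \tag{2}$$
Multiplying $m$ by a factor and dividing $u$ by the same factor preserves the initial contribution but changes its sensitivity to training. This is the familiar dependence of gradient descent on ReLU rescaling (Neyshabur et al., 2015).

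The *active set* of a unit is $\{k:u_t(x_k)>0\}$. If it is empty, the unit is *dead* and never changes again. A dead unit may still contribute at test inputs. If $u_t\le0$ on all of $X$, the unit is *erased* and contributes nothing.

The quantities $\rho^t_k$ will have sign $s_t=(-1)^{t-1}$ and size $p_t$, given in the table below. Set
$$R^t_k=\frac{s_t\rho_k^t}{p_t},\qquad N_t=\frac{Kp_{t+1}}{\alpha_{t+1}},\qquad \mu_t=\frac{N_t}{p_t},\qquad G_t=\mu_tp_{t-1}.$$
Each entry of the table is an exponent of $\lambda$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_t$ | −22 | −14 | −8 | −4 | −2 | −2 |
| $N_t$ in (a) / (b) | 1 / 8 | 1 / 14 | 1 / 18 | 1 / 20 | 1 / 20 | |
| $\mu_t$ in (a) / (b) | 23 / 30 | 15 / 28 | 9 / 26 | 5 / 24 | 3 / 22 | |
| $G_t$ in (a) / (b) | | −7 / 6 | −5 / 12 | −3 / 16 | −1 / 18 | |

Writing $A\ll B$ for $A=o(B)$ as $\lambda\to\infty$, both cases satisfy
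$$\mu_1\gg\dots\gg\mu_5,\qquad 1\ll N_1\le\dots\le N_5,\qquad G_t\ll N_t,\qquad G_t\ll\Lambda\ll N_5. \tag{3}$$

**Order of choices.** We first apply Lemmas 3 and 4 below to $F$ and $\varepsilon$. Next we choose a small resolution $\omega\le1/4$. We then fix the caps, grid and library functions defined below, and with them the width. After that we choose a large number $\Gamma$, and finally $\lambda$.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$ with everything else fixed, and are uniform in $D$ and the input. In contrast, $A\lesssim B$ means $A\le CB$ with $C$ independent of $\Gamma$, $\lambda$ and $D$, once $\Gamma$ is large and $\lambda$ is large in terms of $\Gamma$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

### 4.2 Form of the Network

We initialize $c=-2$. The hidden layer consists of five *stages* and a *library*. Each stage is specified by a finite list of pairs $(m,v)$, with $m>0$ and $v$ affine, that does not depend on $\lambda$. Each pair gives two units:

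| Stage | Main unit | Partner |
|---|---|---|
| $1$ | $(+,\ \mu_1m,\ p_1v)$ | $(-,\ \lambda\mu_1m,\ p_1v/\lambda)$ |
| $t=2,\dots,5$ | $(s_t,\ \mu_tm,\ p_{t-1}v)$ | $(-s_t,\ G_tm,\ v)$ |

The two units cancel at initialization. The library will also consist of pairs that cancel at initialization, with masses $O(\Lambda/p_5)$ and $\|u\|=O(p_5)$. Thus $f_0\equiv-2$ and
$$R^1_k=y_k+2\in[1,3].$$

For a pair in stage $t\ge2$, let $S$ be the active set of its main unit after step $t-1$. That step pushes the unit down and may kill it. If it survives, step $t$ makes it large and step $t+1$ erases it. As a result, one stage at a time determines the residuals.

**Lemma 1.** *Let $1\le t\le5$. Suppose that all $R_k^\tau$ with $\tau\le t$ lie between positive constants independent of $\lambda$ and $D$. Then, for every example $l$,*
$$R^2_l=\sum_{(m,v)\text{ in stage }1}m\,\sigma\Big(v(x_l)+\sum_{k:\,v(x_k)>0}R^1_k\kappa_k(x_l)\Big)+o(1)\qquad\text{if }t=1, \tag{4}$$
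$$R^{t+1}_l=\sum_{(m,v)\text{ in stage }t}m\sum_{k\in S}R^t_k\kappa_k(x_l)+o(1)\qquad\text{if }t\ge2. \tag{5}$$
*If $t=5$, then after step 5 the units of stage 1 are dead with total contribution zero, and the main units of stages 2–4 are dead with total contribution $o(\Lambda)$ on $X$.*

The proofs of this and the following lemmas are in the appendices. We now define the stages in order. The estimates for each stage verify the hypothesis of Lemma 1 for the next.

### 4.3 Stage 1: Isolating One Example

We first concentrate the residual on a single example, using a sequence of small caps that exhausts the cube.

**Lemma 2.** *For any $\omega,M>0$, there are points $z_1,\dots,z_J\in X$ and affine functions $h_1,\dots,h_J$ with $h_j(z_j)>0$ such that, for every $x\in X$:*

1. *$h_j(x)>0$ for some $j$;*
2. *if $h_i(x)\le0$ for all $i<j$ and $h_j(x)>-M$, then $|x-z_j|<\omega$.*

Take $M=4(d+1)$ and $\omega<\delta/2$. Given $D$, let $j$ be the first index for which $h_j$ is positive at a training input. By property 2 and separation, only one training input has $h_j>-M$. Both gradient descent and $F$ ignore the order of the examples, so we may number that input first:
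$$h_j(x_1)>0,\qquad |x_1-z_j|<\omega,\qquad h_j(x_k)\le-M\quad(k\ne1). \tag{6}$$

For each $i\le J$, stage 1 contains the two pairs
$$\big(\Gamma^{-i},\ h_i\big)\qquad\text{and}\qquad\big(\omega\Gamma^{-i},\ h_i/(2\|h_i\|)\big).$$
In (4), the indices $i<j$ contribute zero, and the indices $i>j$ contribute $\lesssim\Gamma^{-j-1}$. The first pair with index $j$ contributes at least $\Gamma^{-j}$ at $x_1$. It contributes zero at the other inputs, because $R_1^1\kappa_1\le3(d+1)<M$. At every input, the second pair contributes between $\frac12\omega\Gamma^{-j}$ and $(3(d+1)+\frac12)\omega\Gamma^{-j}$. Hence
$$R_k^2\asymp\Gamma^{-j}\quad\text{for all }k,\qquad R^2_k\le M\omega R^2_1\quad\text{for }k\ne1. \tag{7}$$

### 4.4 Stage 2: Recording the Dataset

For an affine function $v$, define the bit
$$\chi_v(D)=\mathbf 1\Big[v(x_1)>\sum_{k:\,v(x_k)>0}(y_k+2)\,\kappa_k(x_1)\Big].$$
By (2), a stage 2 pair $(m,v)$ has $1\in S$ exactly when $\chi_v(D)=1$. These bits concern activity at one input only, yet they describe the whole dataset.

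**Lemma 3.** *There are affine functions $v_1,\dots,v_n$ such that any $D,D'\in\mathcal D_\delta$ with $\chi_{v_i}(D)=\chi_{v_i}(D')$ for all $i$ satisfy $\|F(D,\cdot)-F(D',\cdot)\|<\varepsilon$.*

Add the constant function $v_0=KM$, for which $S$ always contains every example. Stage 2 consists of the pairs $(2^i,v_i)$ for $0\le i\le n$. Define the *code* of $D$ to be the integer
$$\Phi(D)=\sum_{i=0}^n2^i\chi_{v_i}(D).$$
Equations (5) and (7) give
$$R^3_k\asymp\Gamma^{-j}\quad\text{for all }k,\qquad\Big|\frac{R_1^3}{R_1^2}-\Phi(D)\,(1+|x_1|^2)\Big|\le C_0\omega, \tag{8}$$
where $C_0$ depends only on $n,K,d$. The code is now held in the ratio of two successive residuals at $x_1$.

### 4.5 Stages 3 and 4: Turning the Code into an Address

These stages measure the two residuals. For $t=3,4$, put
$$\xi_t=\frac{\Gamma^{j}R_1^{t-1}\,(1+|x_1|^2)}{1+h_j(x_1)}.$$
By (6)–(8), $\xi_t\asymp1$, with constants that do not depend on the later stages. We can therefore fix a grid $g_i=g_0(1+\omega)^i$, $0\le i\le L$, independent of $\Gamma$ and $\lambda$, such that $0<2g_0\le\xi_t\le g_L/2$ always holds.

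Let $Q=JL+1$ and $r(j',i)=(J-j')L+i$. Stage $t\in\{3,4\}$ consists of the pairs
$$\Big(\Gamma^{-Q^{t-2}\,r(j',i)},\ \ \Gamma^{-j'}g_i\,(1+h_{j'})\Big),\qquad1\le j'\le J,\quad1\le i\le L.$$
Just before step $t-1$, a main unit of this stage has $u/p_{t-1}=v+o(1)$, since $p_{t-2}\ll p_{t-1}$. Up to $o(1)$, the step subtracts $\sum_kR_k^{t-1}\kappa_k$, summed over the active set. There are three cases.

* **$j'>j$.** Here $\|v\|\lesssim\Gamma^{-j-1}$, while every $R_k^{t-1}\asymp\Gamma^{-j}$. The unit is either already dead or is erased, so $S=\emptyset$.
* **$j'=j$.** By (6), the active set before the step is $\{1\}$. The unit survives exactly when $g_i>\xi_t+o(1)$. In particular it survives for $i=L$. Let $i_t\ge1$ be the least surviving index. Then $g_{i_t}\ge\xi_t-o(1)$ and $g_{i_t-1}\le\xi_t+o(1)$, so
$$|g_{i_t}/\xi_t-1|\le2\omega. \tag{9}$$
* **$j'<j$.** The unit may survive, but its mass is smaller than that of every main unit with $j'=j$.

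The heaviest survivor therefore has index $(j,i_t)$. The number of pairs is independent of $\Gamma$, so (5) gives $R^{t+1}_k\asymp\Gamma^{-Q^{t-2}r(j,i_t)}R_1^t$ for all $k$, first for $t=3$ and then for $t=4$. Consequently,
$$R^5_k\asymp\Gamma^{-E(D)}\quad\text{for all }k,\qquad E(D)=j+Q\,r(j,i_3)+Q^2\,r(j,i_4). \tag{10}$$

We call $E(D)$ the *address*. Its base-$Q$ digits determine $(j,i_3,i_4)$. Since $\xi_4/\xi_3=R_1^3/R_1^2$, equations (6), (8) and (9) give
$$\Big|\frac{g_{i_4}}{g_{i_3}\,(1+|z_j|^2)}-\Phi(D)\Big|\le C_1\omega, \tag{11}$$
where $C_1$ depends only on $n,K,d$. We require $C_1\omega<1/2$. The address then determines the code by rounding.

### 4.6 Stage 5: Reversing the Residual

Stage 5 is the single pair with $m=2$ and $v\equiv1$. Since $R_k^4\lesssim\Gamma^{-1}$, its set $S$ contains every example. By (5),
$$R_l^6=2\sum_kR_k^5\kappa_k(x_l)+o(1),\qquad\text{so}\qquad R^6_l\asymp\Gamma^{-E(D)}\quad\text{and}\quad R_l^6\ge2R_l^5-o(1). \tag{12}$$
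Recall that $p_6=p_5$. The main unit has $u_6/p_5=\sum_k(R_k^5-R_k^6)\kappa_k+o(1)<0$, so it is erased. The partners in each stage $t\ge2$ keep $b$ and $u$ bounded, and so contribute $O(G_t)=o(\Lambda)$. Together with Lemma 1, this yields
$$f_6=-2+(\text{contribution of the library})+o(\Lambda)\qquad\text{on }X. \tag{13}$$

### 4.7 The Library: Selecting the Predictor

Let $c_0=\lim_{\lambda\to\infty}2/\Lambda$, which is $2$ in case (a) and $0$ in case (b). Gradient descent can only change units that are active on a training example, so we need the following form of universal approximation.

**Lemma 4.** *There is a constant $B$ with the following property. For every $D\in\mathcal D_\delta$, $z\in X$ and $\omega>0$, the function $F(D,\cdot)+c_0$ is within $\varepsilon+2B\omega$ of a finite sum $\sum\theta\,\sigma(\ell)$ in which every affine function $\ell$ is at least $\omega$ on $\{x\in X:|x-z|<\omega\}$.*

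We require $2B\omega\le\varepsilon$, which is the last condition on $\omega$. Consider each triple $(j,i_3,i_4)$, with address $E$ as in (10). If the ratio in (11) rounds to the code of some dataset, fix one such dataset $D_E$ and apply Lemma 4 to $D_E$ and $z_j$. Otherwise leave the entry for $E$ empty. These choices do not involve $\Gamma$ or $\lambda$.

To handle training inputs that lie very close to a kink, we split the terms. Let $W\ge1$ bound the sum of $|\theta|(\|\ell\|+1)$ over all terms of all entries. Choose an integer $P\ge KW/\varepsilon$ and set $\zeta=\min(1,\varepsilon/W)/P$. Replace each term $\theta\sigma(\ell)$ by the $P$ terms
$$(\theta/P)\,\sigma(\ell+i\zeta),\qquad1\le i\le P.$$
Call the resulting entry $\varphi_E$. Splitting changes each entry by at most $\varepsilon$. By (11) and Lemmas 3 and 4,
$$\|\varphi_{E(D)}-F(D,\cdot)-c_0\|\le4\varepsilon. \tag{14}$$

From now on, $\theta\sigma(\ell)$ denotes a term after splitting. Call it *borderline* for $D$ if $|\ell(x_k)|<\zeta/2$ for some $k$. At most $K$ of the $P$ copies of any original term are borderline. Hence
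$$\sum_{\text{borderline terms}}|\theta|\,\|\ell\|\le KW/P\le\varepsilon. \tag{15}$$

For each term of $\varphi_E$ with $\theta\ne0$, the library contains a unit and a *cover* that cancels it:
$$\Big(\operatorname{sign}\theta,\ \frac{\Lambda|\theta|}{p_5\tau_+},\ p_5\tau_+\ell\Big)\qquad\text{and}\qquad\Big(-\operatorname{sign}\theta,\ \frac{\Lambda|\theta|}{p_5\tau_-},\ p_5\tau_-\ell\Big),\qquad\tau_\pm=\Gamma^{-E\pm1/3}.$$
Their initial contributions are $\pm\Lambda\theta\sigma(\ell)$. Since $p_4\ll p_5$, a library unit with parameter $\tau$ has $u_4=p_5(\tau\ell+o(1))$. Addresses are integers, so each library unit is of one of two kinds.

* **Stiff: $\tau\ge\Gamma^{-E(D)+1/3}$.** By (2), (10) and (12), $\|u_6/(p_5\tau)-\ell\|\lesssim\Gamma^{-1/3}$ and $b_6=1+o(1)$. Its contribution changes by $\lesssim\Lambda\Gamma^{-1/3}$.
* **Soft: $\tau\le\Gamma^{-E(D)-1/3}$.** If the unit is dead after step 4, it keeps its initial contribution up to $o(\Lambda)$. Otherwise it is erased. For a negative unit this happens at step 5, by (10). A positive unit becomes positive on all of $X$ at step 5, and then (12) gives
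$$u_6/p_5\le\tau\ell+\sum_k(R_k^5-R_k^6)\kappa_k+o(1)<0.$$

We now add up the entries.

* **$E<E(D)$.** Both units of each pair are stiff, so they cancel up to $\lesssim\Lambda\Gamma^{-1/3}$.
* **$E>E(D)$.** Both units are soft. If the term is not borderline, they have the same active set after step 4. They are then both erased or both kept, and cancel up to $o(\Lambda)$. By (15), the borderline pairs contribute at most $\Lambda(\varepsilon+o(1))$ in absolute value in total.
* **$E=E(D)$.** The first unit is stiff and its cover is soft. By (6) and Lemma 4, $\ell(x_1)\ge\omega$. The cover is therefore active after step 4 and is erased.

The number of terms does not depend on $\Gamma$. For large $\Gamma$ and then large $\lambda$, equation (13) gives
$$\|f_6/\Lambda-(\varphi_{E(D)}-c_0)\|\le2\varepsilon.$$
With (14), we obtain $\|f_6/\Lambda-F(D,\cdot)\|\le6\varepsilon$.

Finally, suppose that $6<t\le T$ and $f_{t-1}=O(\Lambda)$. Then $\rho_k^t=O(p_5\Lambda/N_5)=o(p_5)$. By (2), step $t$ changes the library's contribution by $o(\Lambda)$. The partners in stages 2–5 still contribute $o(\Lambda)$, all other stage units are dead, and $c$ changes by $o(1)$. By induction, $f_t=f_6+o(\Lambda)$ for $6\le t\le T$, so the error is at most $7\varepsilon$. This proves Theorem 1. ∎

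## 5 Vector Labels and Classification

**Theorem 2.** *Theorem 1 also holds for labels in $[-1,1]^q$, learning algorithms with values in $\mathbb R^q$, and the squared Euclidean loss.*

*Proof.* We list the changes to Section 4. Now $b_t$ and $\rho^t_k$ are vectors, and the update of $u$ in (2) uses the inner product $b_{t-1}\cdot\rho_k^t$. Initialize $c=-2\cdot\mathbf 1$. Both units of a pair start with the same direction $b_0$, taken from the basis
$$e_1,\quad e_1+e_2,\quad\dots,\quad e_1+e_q.$$
Let $R^t_k$ be the first coordinate of $s_t\rho^t_k/p_t$.

Stages 1, 3, 4 and 5, and the pair for $v_0$, use the direction $e_1$. For the other pairs in stage 2, the bit uses the positive number $b_0\cdot(y_k+2\cdot\mathbf 1)$ in place of $y_k+2$. Distinct labels are distinguished by some basis direction, so the proof of Lemma 3 applies with each test carrying its own direction. For the library, expand $F+c_0\mathbf 1$ in the basis and build an entry for each coefficient, with the corresponding direction.

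Every basis direction is nonnegative and has first coordinate 1. The proof of Lemma 1 therefore gives (4) and (5) again. It also shows that $s_t\rho_k^t/p_t=R_k^te_1+o(1)$ for $t=2,4,5,6$, and that for $t=3$ this vector is bounded and nonnegative up to $o(1)$.

Thus stage 2 receives the same push as before at step 2, and at step 3 a push that is at least as large up to $o(1)$, which still erases it. The library moves by $o(p_5)$ in the first four steps and receives the same pushes as before at steps 5 and 6. The remaining estimates change only by factors depending on $q$. ∎

**Corollary.** *Consider any order-invariant rule that assigns one of $q$ classes to a test input in $\{0,1\}^d$, given $K$ labeled examples with distinct inputs in $\{0,1\}^d$. For every sufficiently small constant learning rate, there is a one-hidden-layer ReLU network whose largest output, after six steps on the squared loss with one-hot labels, agrees with the rule on every dataset and test input.*

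*Proof.* Extend the one-hot encoding of the rule continuously from its finite domain, and average over reorderings. Apply case (b) with $\delta=1$ and $\varepsilon<1/2$. ∎

## 6 What Cannot Be Removed

Without a hidden layer, every prediction is affine in the test input, so the depth in Theorem 1 is optimal. Two other features of the construction are also necessary. The first is the use of more than one step. The argument is in the spirit of the XOR example of Minsky & Papert (1969).

**Proposition 1.** *For $K=8$ and $\delta\le1/8$, there are a learning algorithm and four datasets on which no one-hidden-layer ReLU network reproduces even the algorithm's sign after one step, for any learning rate.*

*Proof.* Let $x_k=(k/8,0,\dots,0)$. For $s,s'\in\{\pm1\}$, label the first four inputs $s\cdot(1,-1,-1,1)$ and the last four $s'\cdot(1,-1,-1,1)$. Choose a learning algorithm that equals $ss'$ on these datasets.

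The active set of a unit is a prefix or a suffix of the inputs. One of the two blocks is therefore entirely active or entirely inactive. On each block, $\sum y_k=0$ and $\sum y_kx_k=0$. By (1), the unit's update does not depend on the sign of that block, and the update of $c$ depends on neither sign. Hence $f_1(x^\star)=A(s)+A'(s')$ for some functions $A,A'$. This gives $\sum_{s,s'}ss'f_1(x^\star)=0$, so the four summands cannot all be positive. ∎

The second is that the prediction must sometimes overshoot the label.

**Proposition 2.** *Let $K=1$ and fix the training input $x$. Suppose that, for both $y=1$ and $y=-1$, a one-hidden-layer ReLU network satisfies $yf_T(x)<0$ after $T$ steps with positive learning rates. Then the residual changes sign in at least one of the two runs.*

*Proof.* Consider a step with $\rho\ne0$ and a unit with $z=w(x)>0$. Its new preactivation is $z'=z+\rho a(1+|x|^2)$. If $z'>0$, its contribution at $x$ changes by $\rho\,(a^2(1+|x|^2)+zz')$. If $z'\le0$, then $\rho a<0$ and the change is $-az$. Both changes have the sign of $\rho$, as does the change in $c$.

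If the residual never changes sign, $f_T(x)$ therefore lies between $f_0(x)$ and $y$. The run with $y=1$ then forces $f_0(x)<0$, while the run with $y=-1$ forces $f_0(x)>0$. ∎

## 7 Conclusion

The universality of gradient-based meta-learning requires neither depth nor a bias transformation. One hidden layer suffices, and the least number of steps for which it is universal lies between two and six. The benefit of depth observed in multi-step MAML therefore calls for an explanation in terms of size, conditioning or ease of meta-training.

Like that of Finn and Levine, our result concerns expressivity only. The network is very wide, its weights span many orders of magnitude, and the learning rates depend on the target and the accuracy. The proof uses the positivity of $1+x\cdot x'$, so inputs must first be scaled into the unit cube. We have not determined the exact number of steps, or whether a single constant learning rate suffices for regression without the output factor $\Lambda$.

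## A Proof of Lemma 1

Every unit has $\|u_0\|=O(1)$. By hypothesis, $\rho^\tau_k=O(p_\tau)$ for $\tau\le t$. Induction in (2) gives
$$b_\tau=1+O(p_\tau),\qquad\|u_\tau-u_0\|=O(p_\tau). \tag{16}$$
In particular, during the first $t$ steps a unit's contribution changes by $O(p_t)$ times its mass. We consider each group of units.

*Stage 1.* Let $I=\{k:v(x_k)>0\}$. If $I$ is empty, both units are dead from the start and cancel forever. Otherwise, step 1 gives the partner
$$u_1=p_1\Big(v/\lambda-\sum_{k\in I}R_k^1\kappa_k\Big)<0,$$
so the partner is erased. The main unit has $u_1=p_1(v+\sum_{k\in I}R_k^1\kappa_k)$ and contributes
$$N_1m\Big[\sigma\Big(v+\sum_{k\in I}R_k^1\kappa_k\Big)+o(1)\Big].$$
It is still active on $I$. If $t\ge2$, step 2 lowers $u$ everywhere on $X$ by at least a constant times $p_2\gg p_1$, and erases the unit. From then on, stage 1 is dead and contributes exactly zero.

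*Stages $2\le\tau\le t$.* By (16), each partner contributes $O(G_\tau)$, and each main unit has $\|u_{\tau-1}\|=O(p_{\tau-1})$. If $S$ is empty, the main unit is dead and contributes $O(G_\tau)$ forever. Otherwise, its sign agrees with that of $\rho^\tau$, so
$$u_\tau=p_\tau\Big(\sum_{k\in S}R_k^\tau\kappa_k+o(1)\Big)>0\qquad\text{on }X.$$
If $\tau=t$, it contributes $s_tN_tm\,(\sum_{k\in S}R^t_k\kappa_k+o(1))$. If $\tau<t$, step $\tau+1$ has the opposite sign and $p_{\tau+1}\gg p_\tau$, so that step erases it. By (3), all the $O(G_\tau)$ terms are both $o(N_t)$ and $o(\Lambda)$.

*Later stages and the library.* These units cancel at initialization, and their masses are $o(\mu_t)$ by (3). Their total contribution is therefore $o(\mu_tp_t)=o(N_t)$.

The labels and $c$ are $O(1)=o(N_t)$. By the definitions of $R^{t+1}$ and $N_t$,
$$R_l^{t+1}=s_t\,\big(f_t(x_l)-y_l\big)/N_t.$$
Substituting the contributions above gives (4) and (5). The last assertion of the lemma follows from the first two cases with $t=5$. ∎

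## B Proof of Lemma 2

Exhausting a convex body by small slices is a standard idea. Hanin & Sellke (2017) use a related one in network approximation.

Choose $\eta>0$ with $6\eta\sqrt d+\eta^2<\omega^2$. Choose $z_1,\dots,z_J\in X$ so that every point of $X$ is at distance less than $\eta$ from one of them, and order them so that $|z_1|\ge\dots\ge|z_J|$. Set
$$h_j(x)=M\Big(1+\frac{z_j\cdot(x-z_j)}{\eta\sqrt d}\Big).$$
If $|x-z_j|<\eta$, then $h_j(x)>0$, because $|z_j|\le\sqrt d$. This proves property 1.

Suppose that $h_i(x)\le0$ for all $i<j$. Then $x$ is within $\eta$ of some $z_i$ with $i\ge j$, so $|x|<|z_j|+\eta$. If also $h_j(x)>-M$, then $z_j\cdot(x-z_j)>-2\eta\sqrt d$. Therefore
$$|x-z_j|^2=|x|^2-|z_j|^2-2z_j\cdot(x-z_j)<6\eta\sqrt d+\eta^2<\omega^2.\qquad∎$$

## C Proof of Lemma 3

Call $v$ *regular* for $D$ if it vanishes at no input of $D$ and the two sides of the inequality defining $\chi_v(D)$ are unequal. In that case, $\chi_v$ is constant near $D$.

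The pairs $(D,D')$ with $\|F(D,\cdot)-F(D',\cdot)\|\ge\varepsilon$ form a compact set. It suffices to find, for each such pair, a $v$ that is regular for both datasets and gives them different bits. A finite subcover then supplies $v_1,\dots,v_n$. Note that multiplying $v$ by a positive number does not change the right side of the defining inequality.

If $x_1\ne x_1'$, choose $v$ nonzero at all inputs of both datasets, with $v(x_1)>0>v(x_1')$. A large multiple of $v$ is regular for both and gives the bits 1 and 0.

If $x_1=x_1'$, consider the positive measure
$$\nu=\sum_k(y_k+2)(1+x_k\cdot x_1)\,\delta_{x_k},$$
where $\delta_x$ is a point mass, and the corresponding measure $\nu'$ for $D'$. The inputs within each dataset are distinct, and $D'$ is not a reordering of $D$, so $\nu\ne\nu'$.

We claim that some open half-space $H$ contains $x_1$, has no input on its boundary, and satisfies $\nu(H)\ne\nu'(H)$. If the total masses differ, take $H\supset X$. Otherwise, as in the Cramér–Wold argument, project onto a direction that separates all distinct inputs of the two datasets. The projected measures differ, so their distribution functions differ at some threshold that is not a projected input. Since the total masses agree, the masses differ on both sides of that threshold. Take the side containing $x_1$.

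Choose $v$ with $H=\{v>0\}$. The numbers $\nu(H)$ and $\nu'(H)$ are positive, and they are the right sides of the two defining inequalities. Scale $v$ so that $v(x_1)$ lies strictly between them. Then $v$ is regular for both datasets and gives them different bits. ∎

## D Proof of Lemma 4

The family $\{F(D,\cdot)+c_0:D\in\mathcal D_\delta\}$ is compact in $C(X)$. By Section 2.1, there are finitely many sums $\sum\theta\sigma(\ell)$ such that every member of the family is within $\varepsilon$ of one of them. Rescale their terms so that every $\ell$ is 1-Lipschitz, and let $B$ be the largest value of $\sum|\theta|$.

Fix $D$, $z$ and $\omega$, and take a sum that approximates $F(D,\cdot)+c_0$. Using $\sigma(\ell)=\sigma(-\ell)+\ell$, rewrite it as $A+\sum\theta\sigma(\ell)$, where $A$ is affine and every $\ell(z)\ge0$. Replace each $\ell$ by $\ell+2\omega$. This changes the sum by at most $2B\omega$, and each new function is at least $\omega$ within distance $\omega$ of $z$. Finally, write $A=\sigma(A+C)-\sigma(C)$ on $X$, with $C=\|A\|+\omega$. Both $A+C$ and $C$ are at least $\omega$ on $X$. ∎
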